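\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\Prob}{\mathbb{P}}
\DeclareMathOperator{\logit}{logit}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Dl}{\mathrm{D}_\lambda}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\ii}{\mathrm{i}}

\title{On the Sample-Size Penalty of Disintegrated PAC-Bayesian Bounds:\\ From $\ln(2\sqrt n)$ to an Absolute Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disintegrated PAC-Bayesian bounds certify one predictor drawn from a learned distribution. \citet{bastian} used them to certify a deterministic majority vote. In their R\'enyi bound of order $\lambda$, the quantity $n\,\kl(\widehat R\|R)$ may exceed the divergence by $\frac{2\lambda-1}{\lambda-1}\ln\frac2\delta+\ln(2\sqrt n)$. We reduce this excess to $\frac{\lambda}{\lambda-1}\ln\frac\lambda\delta$ plus an absolute constant, for every bounded loss and with no restriction on the sample size, the risks or the divergence. For each fixed finite $\lambda$, this is optimal up to an additive constant. For the $0$-$1$ loss, the logarithmic term even changes sign: up to an iterated logarithm, one gains $\frac12\ln\min\{n\,\kl(\widehat R\|R),\,n\widehat R(1-\widehat R)\}$, and the coefficient $\frac12$ is optimal. Both results follow from a new maximal inequality for arbitrarily many empirical risks computed on one sample.
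\end{abstract}

\section{Introduction}

PAC-Bayesian theory gives some of the tightest known guarantees for weighted majority votes. \citet{zantedeschi} place a distribution on the weights of the vote and bound the average risk. \citet{bastian} draw a single weight vector from this distribution and bound the risk of the resulting deterministic vote, using the disintegrated theorems of \citet{rivasplata} and \citet{viallard}.

These certificates contain the term $\ln(2\sqrt n)$, which comes from the moment bound of \citet{maurer}. The term is absent from the Chernoff bound for a fixed predictor and from Occam's razor for a countable class. Whether PAC-Bayes needs it is an old question \citep[Problem 6.1.2]{langford}. It was taken up by \citet{foong}, who also ask whether PAC-Bayes can reach the sharper binomial tail bound.

In this paper, we study both questions for a single draw. We prove that the R\'enyi bound of \citet{bastian} holds \textit{(i)} with an absolute constant in place of $2\sqrt n$, \textit{(ii)} with the optimal coefficient in front of $\ln\frac1\delta$, and \textit{(iii)} for the $0$-$1$ loss, with a further logarithmic gain whose coefficient is also optimal. The binary $\kl$ is not relaxed, and the divergence keeps its coefficient one. To our knowledge, all earlier computable single-draw bounds for general posteriors with these two properties have an extra term that grows with $n$ or with the divergence. We also show that $\ln\sqrt n$ cannot be deleted from the pointwise bound of \citet{bastian}, but that it can be replaced by a term measuring only the spread of the log-density ratio.

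\textbf{Organization of the paper.}
Sections~\ref{sec:basics} and~\ref{sec:mv} review earlier bounds. Section~\ref{sec:main} contains the new ones, Section~\ref{sec:algo} turns them into learning objectives, and Section~\ref{sec:tight} gives lower bounds. The maximal inequality is proved in Appendix~\ref{app}.

\section{Basics on PAC-Bayesian Theory}\label{sec:basics}

\subsection{Classical PAC-Bayesian Bounds}

Let $S=(z_1,\dots,z_n)\sim\D^n$. Each hypothesis $h$ has a loss $\ell_h(z)\in[0,1]$, jointly measurable in $(h,z)$, a true risk $R_\D(h)=\E\,\ell_h(z)$, and an empirical risk $\widehat R_S(h)=\frac1n\sum_j\ell_h(z_j)$. With $\kl(r\|R)=r\ln\frac rR+(1-r)\ln\frac{1-r}{1-R}$, we write
\[
K_S(h)\triangleq n\,\kl\big(\widehat R_S(h)\,\|\,R_\D(h)\big).
\]
The usual bounds start from the following estimate (\citealp{maurer}; see \citealp[Lemma 19]{germain}, for all $n\ge1$):
\begin{equation}\label{eq:maurer}
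\E\,e^{K_S(h)}\le\xi(n)\triangleq\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k},\qquad \sqrt n\le\xi(n)\le2\sqrt n .
\end{equation}
The first inequality is an equality for non-degenerate binary losses, so a better bound cannot come from a better estimate of this moment.

\subsection{Disintegrated PAC-Bayesian Bounds}

Bounds for one draw $h\sim Q_S$ originate with \citet{catoni} and \citet{blanchard}. They compare $Q_S$ with a prior $P$ through the density ratio or through the R\'enyi divergence
\[
\Dl(Q\|P)=\frac1{\lambda-1}\ln\int\Big(\frac{dQ}{dP}\Big)^\lambda dP,\qquad \mathrm D_\infty(Q\|P)=\ln\operatorname*{ess\,sup}\frac{dQ}{dP},
\]
which is infinite unless $Q\ll P$. Occam's hammer \citep{blanchard} avoids \eqref{eq:maurer}, but it needs a second prior on the value of the density ratio, and the cost of that prior is unbounded over the possible values. The bounds of \citet{esposito} have the confidence term $\frac\lambda{\lambda-1}\ln\frac1\delta$ and no $\ln n$. However, they involve Sibson's mutual information, which depends on the unknown $\D$. The difficulty is to use the divergence \emph{observed on the sample} without paying for the range of values it might have taken.

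This difficulty has a counterpart in multiple testing, where the inequality of \citet{simes} loses a harmonic factor under arbitrary dependence. \citet{wei} recently proved that a constant factor suffices for jointly Gaussian statistics. That proof rests on Pr\'ekopa's theorem and does not apply to a general sample. Theorem~\ref{thm:max} below is an inequality of the same type for empirical risks.

\section{PAC-Bayes for Majority Vote}\label{sec:mv}

Let $z=(x,y)$, let $\Hc$ be a finite set of voters, and let $\W\subseteq\mathbb R^{|\Hc|}$. A vector $\br\in\W$ defines the vote $\MV_{\br}(x)=\arg\max_y\sum_{h\in\Hc}\rho_h\I[h(x)=y]$. We abbreviate $K_S(\MV_{\br})$ to $K_S(\br)$. An algorithm maps $S$ and a hyper-prior $P$ on $\W$ to a hyper-posterior $Q_S$. When $Q_S\ll P$, we set $\iota_S=\ln\frac{dQ_S}{dP}$.

\begin{theorem}[\citealp{bastian}]\label{thm:old}
For any $\D$, $\Hc$, $\W$, $P$, loss in $[0,1]$, algorithm, $\lambda>1$ and $\delta\in(0,1]$, each of the following holds with probability at least $1-\delta$ over $S\sim\D^n$ and $\br\sim Q_S$:
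\begin{align}
K_S(\br)&\le\iota_S(\br)+\ln\tfrac1\delta+\ln(2\sqrt n),\label{eq:oldpoint}\\
K_S(\br)&\le\Dl(Q_S\|P)+\tfrac{2\lambda-1}{\lambda-1}\ln\tfrac2\delta+\ln(2\sqrt n).\label{eq:oldrenyi}
\end{align}
\end{theorem}

\section{Disintegration without a Sample-Size Penalty}\label{sec:main}

\subsection{Data-Independent Base Voters and Priors}

For binary losses we control a quantity larger than $K_S$, namely
\[
K^\sharp_S(h)\triangleq K_S(h)+g\Big(\min\big\{K_S(h),\,n\widehat R_S(h)(1-\widehat R_S(h))\big\}\Big),\qquad
g(x)\triangleq\ln\max\Big\{1,\frac{\sqrt x}{\ln^{14}(e+x)}\Big\}.
\]
Note that $g\ge0$ and that $g(x)=\frac12\ln x-O(\ln\ln x)$ as $x\to\infty$.

For a fixed level $u$, the Chernoff and Markov inequalities show that the prior mass of $\{h:K_S(h)\ge u\}$ is usually $O(e^{-u})$. Our central result is that this holds at all levels at once.

\begin{theorem}[Maximal inequality for empirical risks]\label{thm:max}
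There is an absolute constant $C$ such that, for any $n$, distribution $\D$, hypothesis space, prior $P$ and $x>0$:
\begin{enumerate}
\item[(i)] for any loss in $[0,1]$, with $C_n\triangleq\min\{C,2\sqrt n\}$,
\[
\Prob_{S\sim\D^n}\big[Z_S>x\big]\le\frac{C_n}x,\qquad\text{where }Z_S\triangleq\sup_{u\in\mathbb R}\ e^u\,P\big(h:K_S(h)\ge u\big);
\]
\item[(ii)] for any loss in $\{0,1\}$, the same holds with $(K_S^\sharp,C)$ in place of $(K_S,C_n)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app}.\end{proof}

We now deduce the improvement of \eqref{eq:oldrenyi}. We state it for majority votes, but the proof applies to any hypothesis space. For $\lambda=\infty$, read $\frac\lambda{\lambda-1}=1$.

\begin{theorem}[R\'enyi disintegrated bound with constant overhead]\label{thm:main}
For any distribution $\D$, finite voter set $\Hc$, weight space $\W$, hyper-prior $P$, loss in $[0,1]$, algorithm, $\lambda\in(1,\infty]$ and $\delta\in(0,1]$, we have
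\begin{equation}\label{eq:main}
\Prob_{\substack{S\sim\D^n\\\br\sim Q_S}}\left[\kl\big(\widehat R_S(\MV_{\br})\,\|\,R_\D(\MV_{\br})\big)\le\frac1n\Big(\Dl(Q_S\|P)+\frac\lambda{\lambda-1}\ln\frac{\kappa}{\delta}+\ln C_n\Big)\right]\ge1-\delta,
\end{equation}
where $\kappa=\kappa(\lambda,\delta)\triangleq\min\{\lambda,2\ln\frac e\delta\}$. Moreover, with probability at least $1-\delta$ over $S$, simultaneously for all $Q$, $\lambda\in(1,\infty]$ and $\delta'\in(0,1]$,
\begin{equation}\label{eq:uniform}
\Prob_{\br\sim Q}\Big[K_S(\br)\le\Dl(Q\|P)+\frac\lambda{\lambda-1}\ln\frac1{\delta'}+\ln\frac{C_n}\delta\Big]\ge1-\delta'.
\end{equation}
For the $0$-$1$ loss, both statements also hold with $(K_S^\sharp,C)$ in place of $(K_S,C_n)$.
\end{theorem}

\begin{proof}
Put $\gamma=\frac{\lambda-1}\lambda$. Fix $S$, a real number $b$, and $Q$ with $D=\Dl(Q\|P)<\infty$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
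Q(K_S>D+b)\le\big(e^{D}P(K_S>D+b)\big)^\gamma\le\big(Z_Se^{-b}\big)^\gamma .
\end{equation}
On the event $Z_S\le C_n/\delta$, this is \eqref{eq:uniform}.

For \eqref{eq:main}, we integrate the tail of $Z_S$, as in the FDR-linking argument of \citet{su}. Let $a=\delta/\kappa\le1$ and $b=\ln C_n+\frac1\gamma\ln\frac1a$. By \eqref{eq:holder} and Theorem~\ref{thm:max}, the failure probability is at most
\[
\int_0^1\Prob\big[(Z_Se^{-b})^\gamma>s\big]ds\le a+\int_a^1\Big(\frac as\Big)^{1/\gamma}ds\le a\min\Big\{\lambda,\,1+\ln\frac\kappa\delta\Big\}.
\]
The minimum is at most $\kappa$. This is clear if $\kappa=\lambda$, and otherwise $1+\ln\frac\kappa\delta=\frac\kappa2+\ln\kappa\le\kappa$. For the $0$-$1$ loss, repeat the argument with Theorem~\ref{thm:max}(ii).
\end{proof}

The right-hand side of \eqref{eq:main} is strictly smaller than that of \eqref{eq:oldrenyi}, divided by $n$, for every $n$, $\lambda$ and $\delta$. Since $C_n\le2\sqrt n$, it suffices to check that $\frac\lambda{\lambda-1}\ln\frac\kappa2<\ln\frac2\delta$. This is obvious if $\kappa\le2$. If $\kappa>2$, the left side is at most $\frac\kappa{\kappa-1}(\frac\kappa2-1)<\frac{\kappa-1}2\le\frac12+\ln\frac1\delta$.

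We next turn to the pointwise bound. In contrast with Occam's hammer, the distribution on the values of the density ratio may now be chosen after seeing the data.

\begin{theorem}[Pointwise disintegrated bound]\label{thm:point}
In the setting of Theorem~\ref{thm:main}, assume $Q_S\ll P$, and let $\pi_S$ be any probability distribution on $\mathbb Z$ depending measurably on $S$. With probability at least $1-\delta$ over $S\sim\D^n$ and $\br\sim Q_S$,
\[
K_S(\br)\le\iota_S(\br)+\ln\frac1{\pi_S(\lfloor\iota_S(\br)\rfloor)}+\ln\frac{2e\,C_n\ln(e/\delta)}\delta .
\]
For the $0$-$1$ loss, this also holds with $(K_S^\sharp,C)$ in place of $(K_S,C_n)$.
\end{theorem}

\begin{proof}
Let $b+1$ denote the last term. Given $S$, the bound fails with $Q_S$-probability at most
\[
\sum_{m:\,\pi_S(m)>0}e^{m+1}P\Big(K_S>m+\ln\tfrac1{\pi_S(m)}+b+1\Big)\le Z_Se^{-b}.
\]
Conclude as in the proof of \eqref{eq:main} with $\lambda=\infty$.
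\end{proof}

If $\pi_S$ is the law of $\lfloor\iota_S\rfloor$ under $Q_S$, the mean of the middle term is the entropy of $\lfloor\iota_S\rfloor$. It depends on the spread of the log-density ratio rather than on its size, and it vanishes when $Q_S$ is $P$ conditioned on a data-dependent set.

\subsection{Data-Dependent Base Voters and Priors}

The improvement carries over to the cross-bounding construction used by \citet{zantedeschi} and \citet{bastian}. Split $S$ into $S_1$ and $S_2$, of fixed sizes $n_1$ and $n_2$. For $j\in\{1,2\}$, the voters, the weight space and the hyper-prior $P_j$ are built from $S_{3-j}$, and $Q_{S_j}$ is then learned from $S_j$.

\begin{corollary}[Data-dependent bound with constant overhead]
For any $\tau_1,\tau_2\ge0$ with $\tau_1+\tau_2=1$, any $\lambda\in(1,\infty]$ and $\delta\in(0,1]$, with probability at least $1-\delta$ over $S$, $\br_1\sim Q_{S_1}$ and $\br_2\sim Q_{S_2}$,
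\[
\kl\Big(\sum_{j}\tau_j\widehat R_{S_j}(\MV_{\br_j})\Big\|\sum_{j}\tau_jR_\D(\MV_{\br_j})\Big)\le\sum_{j}\frac{\tau_j}{n_j}\Big[\Dl(Q_{S_j}\|P_j)+\frac\lambda{\lambda-1}\ln\frac{2\kappa(\lambda,\delta/2)}\delta+\ln C_{n_j}\Big].
\]
\end{corollary}
\begin{proof}
Conditionally on $S_{3-j}$, apply \eqref{eq:main} to $S_j$ with $\delta/2$. Take a union bound over $j$ and use the joint convexity of $\kl$.
\end{proof}

\section{Optimization Objective}\label{sec:algo}

With $\kl^{-1}(r\|\epsilon)=\max\{R:\kl(r\|R)\le\epsilon\}$, the certificate given by \eqref{eq:main} is
\[
\kl^{-1}\Big(\widehat R_S(\MV_{\br})\,\Big\|\,\frac1n\Big[\Dl(Q_S\|P)+\frac\lambda{\lambda-1}\ln\frac\kappa\delta+\ln C_n\Big]\Big).
\]
It differs from the R\'enyi objective of \citet{bastian} only by a constant inside the brackets, so their self-bounding algorithm for Dirichlet distributions applies unchanged. By \eqref{eq:uniform}, the order $\lambda$ may also be learned from $S$.

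We have not computed $C$, and the value our proof would give is very large. The removal of $\ln(2\sqrt n)$ and the gain $g$ are therefore statements about large samples. At practical sizes one uses $C_n\le2\sqrt n$, and the improvement comes from the confidence term. For the values $\lambda=1.5$ and $\delta=0.05$ used by \citet{bastian}, this term drops from $4\ln40\approx14.8$ to $3\ln30\approx10.2$.

\section{Tightness}\label{sec:tight}

Fix $\delta\in(0,1)$ and $\lambda\in(1,\infty)$. We call an inequality \emph{valid} if it holds with probability at least $1-\delta$ for every $n$ and every instance of Theorem~\ref{thm:main} with the $0$-$1$ loss.

\begin{proposition}\label{prop:tight}
Let $b$, $c$ and $b_n$ be real numbers, which may depend on $\lambda$ and $\delta$.
\begin{enumerate}
\item[(i)] If $K_S\le\Dl(Q_S\|P)+b$ is valid, then $b\ge\frac\lambda{\lambda-1}\ln\frac1\delta$.
\item[(ii)] If $K_S+c\ln\big(1+\min\{K_S,n\widehat R_S(1-\widehat R_S)\}\big)\le\Dl(Q_S\|P)+b$ is valid, then $c\le\frac12$.
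\item[(iii)] If $K_S\le\iota_S+b_n$ is valid, then $b_n\ge\ln\sqrt n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(x,y)$ be uniform on $\{1,\dots,N\}\times\{\pm1\}$. Let $\Hc$ contain all $2^N$ classifiers, let $\W$ be the set of vertices of the simplex, and let $P$ be uniform. Every vote has true risk $\frac12$. For fixed $n$, the inputs in $S$ are distinct with probability tending to one as $N\to\infty$. On this event, the number $k$ of training errors has law $\mathrm{Bin}(n,\frac12)$ under $P$.

\textit{(i)} For $\eta\in(\delta,1)$, take $Q_S=\eta P(\cdot\,|\,k=0)+(1-\eta)P(\cdot\,|\,k>0)$. Then
\[
e^{(\lambda-1)\Dl}=\eta^\lambda2^{n(\lambda-1)}+(1-\eta)^\lambda(1-2^{-n})^{1-\lambda},
\]
so $\Dl=n\ln2-\frac\lambda{\lambda-1}\ln\frac1\eta+o(1)$. We have $K_S=n\ln2$ with $Q_S$-probability at least $\eta$. Let $n\to\infty$ and then $\eta\downarrow\delta$.

\textit{(ii)} Take $Q_S=P(\cdot\,|\,k=\lfloor n/4\rfloor)$. By Stirling's formula, $\Dl=K_S+\frac12\ln n+O(1)$, and the minimum is of order $n$.

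\textit{(iii)} Take $dQ_S/dP=e^{K_S}/\xi(n)$. Then $K_S-\iota_S=\ln\xi(n)\ge\ln\sqrt n$.
\end{proof}

\section{Conclusion}

A single majority vote drawn from a learned hyper-posterior can be certified through the R\'enyi divergence with an overhead that depends neither on the sample size nor on the divergence. The pointwise density ratio alone does not allow this, so the two bounds of Theorem~\ref{thm:old} differ more than their statements suggest. We leave open the best value of $C$ and whether the iterated logarithm in $g$ is needed. Our results concern single draws, and do not decide the corresponding question for the averaged bound with the Kullback--Leibler divergence.

{\small
\begin{thebibliography}{99}
\bibitem[Bastian et al.(2026)]{bastian} J.~Bastian, B.~Leblanc, P.~Germain, A.~Habrard, G.~Metzler, E.~Morvant, P.~Viallard. On the disintegration of the stochastic majority vote: From PAC-Bayesian bounds to a self-bounding algorithm. arXiv:2609.16803, 2026.
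\bibitem[Blanchard and Fleuret(2007)]{blanchard} G.~Blanchard, F.~Fleuret. Occam's hammer. \emph{COLT}, 2007.
\bibitem[Catoni(2007)]{catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
\bibitem[Esposito et al.(2021)]{esposito} A.~R.~Esposito, M.~Gastpar, I.~Issa. Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage. \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem[Foong et al.(2021)]{foong} A.~Foong, W.~Bruinsma, D.~Burt, R.~Turner. How tight can PAC-Bayes be in the small data regime? \emph{NeurIPS}, 2021.
\bibitem[Germain et al.(2015)]{germain} P.~Germain, A.~Lacasse, F.~Laviolette, M.~Marchand, J.-F.~Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. \emph{JMLR}, 2015.
\bibitem[Langford(2002)]{langford} J.~Langford. \emph{Quantitatively Tight Sample Complexity Bounds}. PhD thesis, Carnegie Mellon University, 2002.
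\bibitem[Liskevich and Perelmuter(1995)]{liskevich} V.~Liskevich, M.~Perelmuter. Analyticity of submarkovian semigroups. \emph{Proc. AMS}, 1995.
\bibitem[Maurer(2004)]{maurer} A.~Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
\bibitem[Rivasplata et al.(2020)]{rivasplata} O.~Rivasplata, I.~Kuzborskij, C.~Szepesv\'ari, J.~Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. \emph{NeurIPS}, 2020.
\bibitem[Rota(1962)]{rota} G.-C.~Rota. An ``Alternierende Verfahren'' for general positive operators. \emph{Bull. AMS}, 1962.
\bibitem[Simes(1986)]{simes} R.~J.~Simes. An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika}, 1986.
\bibitem[Spector and Stockdale(2026)]{spector} D.~Spector, C.~B.~Stockdale. The weak-type $(1,1)$ bound for the Hardy--Littlewood maximal function is $O(\sqrt n\log n)$. arXiv:2609.05377, 2026.
\bibitem[Stein(1961)]{stein} E.~M.~Stein. On limits of sequences of operators. \emph{Ann. of Math.}, 1961.
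\bibitem[Stein and Weiss(1969)]{steinweiss} E.~M.~Stein, N.~J.~Weiss. On the convergence of Poisson integrals. \emph{Trans. AMS}, 1969.
\bibitem[Su(2018)]{su} W.~J.~Su. The FDR-linking theorem. arXiv preprint, 2018.
\bibitem[Viallard et al.(2024)]{viallard} P.~Viallard, P.~Germain, A.~Habrard, E.~Morvant. A general framework for the practical disintegration of PAC-Bayesian bounds. \emph{Machine Learning}, 2024.
\bibitem[Wei(2026)]{wei} Z.~Wei. Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273, 2026.
\bibitem[Zantedeschi et al.(2021)]{zantedeschi} V.~Zantedeschi, P.~Viallard, E.~Morvant, R.~Emonet, A.~Habrard, P.~Germain, B.~Guedj. Learning stochastic majority votes by minimizing a PAC-Bayes generalization bound. \emph{NeurIPS}, 2021.
\end{thebibliography}}

\appendix
\section{Proof of Theorem~\ref{thm:max}}\label{app}

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only. We write $R_h=R_\D(h)$, $K_h=K_S(h)$ and $k_h=n\widehat R_S(h)$. If $R_h\in\{0,1\}$, then $K_h=0$ almost surely. Hypotheses with $K_h=0$ contribute at most $1$ to either supremum in the theorem, so we assume $0<R_h<1$.

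After reducing to binary losses, we sort the possible deviations by a dyadic scale $J$. We show that scale $J$ contributes $J^{-1/2}$ up to powers of $\ln J$, which is summable over the scales. The main step is Proposition~\ref{prop:window}. It rests on the fact that the Fourier transform of the tilted error count is nearly an eigenfunction, with a nearly imaginary eigenvalue, of a self-adjoint Markov generator, and must therefore be small.

\subsection{Reduction to Binary Losses}

We show that (ii) implies (i), after multiplying $C$ by $e$. The argument combines the convexity step of \citet{maurer} with the hinge smoothing used by \citet{wei}.

Attach independent uniform variables $U_1,U_2,\dots$ to each example. Give the pair $(h,a)$ the binary loss $\I[U_a\le\ell_h(z)]$, whose risk is $R_h$. Let $Z^{(N)}$ be the statistic $Z_S$ for these losses and the prior $P\otimes\mathrm{Unif}\{1,\dots,N\}$. For every $u$,
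\[
\frac1N\sum_{a\le N}\int(K_{(h,a)}-u+1)_+\,dP\le\int_{u-1}^\infty Z^{(N)}e^{-s}ds=e^{1-u}Z^{(N)}.
\]
Given $S$, the summands are nonnegative and i.i.d. By Jensen's inequality, their mean is at least $\int(K_h-u+1)_+dP\ge P(K_h\ge u)$. The strong law of large numbers, applied for all rational $u$, gives $Z_S\le e\liminf_NZ^{(N)}$ almost surely. Fatou's lemma and (ii) yield $\Prob[Z_S>x]\le eC/x$. Finally, $Z_S\le\int e^{K_h}dP$, so \eqref{eq:maurer} gives $\Prob[Z_S>x]\le2\sqrt n/x$.

From now on the loss is binary. Replacing $\ell$ by $1-\ell$ leaves $K_S^\sharp$ unchanged, so it suffices to count the hypotheses with $k_h<nR_h$.

\subsection{Pieces and Scales}

For $0<r<R<1$, define
\[
a_+=R(1-r),\quad a_-=r(1-R),\quad\beta=\ln\frac{a_+}{a_-},\quad\omega=1-e^{-\beta}=\frac{R-r}{a_+},\quad v=nr(1-r),\quad\mathsf J(r,R)=v\omega^2 .
\]
Partition $(0,\infty)$ into the intervals $[2^{-m},2^{-m+1})$ and $[m,m+1)$, for $m\ge1$. A \emph{piece} is a risk $R$ together with one of these intervals, written $[t_0,t_0+T)$. We call $T$ its \emph{length} and set
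\[
r(t)=R\big(1-e^{-t_0-t}\big),\qquad r_0=r(0).
\]
The piece \emph{contains} the numbers $r(t)$ with $0\le t<T$. Each $r\in(0,R)$ is contained in exactly one piece with risk $R$. The \emph{scale} of a piece is the power of two $J$ with $J\le\mathsf J(r_0,R)<2J$. We put $d=J/T$.

On the enlarged range $t\in[-T/2,3T/2]$ we have $r(t)/R\asymp T$. On this range each of $r$, $R-r$ and $1-r$ varies by a bounded factor, and hence so do $a_\pm$, $\omega$, $v$ and $1+\beta$. Since $v/(na_+)=r/R$, we have throughout this range
\begin{equation}\label{eq:sizes}
v\omega^2\asymp J,\qquad na_+\omega^2=n(R-r)\omega\asymp d,\qquad\frac{n(R-r)}{\sqrt v}\asymp\frac d{\sqrt J}=\frac{\sqrt J}T .
\end{equation}

\begin{lemma}\label{lem:pieces}
(a) For each $R$ and $J$, there are $O(1)$ pieces with risk $R$ and scale $J$.

(b) $\min\{n\,\kl(r\|R),v\}\le4\,\mathsf J(r,R)$.

(c) Let $J_1\ge1$. The sum of $\Prob[\mathrm{Bin}(n,R)=k]\,e^{n\kl(k/n\|R)}$, over $k=0$ and the integers $0<k<nR$ with $\mathsf J(k/n,R)\le J_1$, is $O(J_1)$.
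\end{lemma}

\begin{proof}
(a) We have $\mathsf J(r_0,R)=nR\,e^{-2t_0}(1-e^{-t_0})/(1-R+Re^{-t_0})$. For $t_0<1$ this is $\asymp nRt_0$, and $t_0$ is a power of two. For $t_0\ge1$ it is $\asymp nRe^{-2t_0}/(1-R+Re^{-t_0})$, which is divided by at least $e$ when $t_0$ increases by one.

(b) If $\omega\ge\frac12$, then $v\le4\mathsf J$. Otherwise, $n\,\kl(r\|R)\le\frac{n(R-r)^2}{R(1-R)}=\mathsf J\,a_+/a_-\le2\mathsf J$.

(c) The $k$-th term equals $\Prob[\mathrm{Bin}(n,k/n)=k]$, which is $\lesssim\min\{1,v^{-1/2}\}$ by Stirling's formula. There are $O(J_1)$ integers $k$ with $v\le4J_1$. For the remaining ones, $\omega<\frac12$, so $a_+<2a_-$. Both $r(1-r)$ and $R(1-R)$ lie in $[a_-,a_+]$, so $v\asymp na_+\asymp V\triangleq nR(1-R)$. Then $nR-k=na_+\omega\lesssim\sqrt{J_1V}$. Thus there are $O(\sqrt{J_1V})$ remaining terms, each of size $O(V^{-1/2})$.
\end{proof}

\subsection{A Maximal Inequality for Narrow Windows}

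On a piece we also use the affine coordinate $y=(r-r_0)/(R-r_0)=1-e^{-t}$. Let $I_T=[0,1-e^{-T}]$.

\begin{proposition}\label{prop:window}
There is an absolute constant $J_0$ with the following property. Let $P$ be a finite measure of total mass $|P|$ on hypotheses with binary losses. Suppose that each $h$ is measurably assigned a piece with risk $R_h$, and that all these pieces have the same length $T$ and the same scale $J\ge J_0$. Put
\[
y_h=\frac{k_h/n-r_{0,h}}{R_h-r_{0,h}},\qquad X=\sup_{y\in I_T}\int e^{K_h}\,\I\big[|y_h-y|\le T/J\big]\,dP(h).
\]
Then $\displaystyle\Prob[X>x]\lesssim\frac{\ln^{10}J}{\sqrt J}\,\frac{|P|}x$ for all $x>0$.
\end{proposition}

\begin{proof}
Let $\varepsilon=1/\ln J$. The hidden constants below do not depend on $J_0$, so we may take $\varepsilon$ as small as needed relative to them. In particular, $v\ge1$ by \eqref{eq:sizes}. In Steps 1--5 we assume $|P|\le\alpha\triangleq c_0\varepsilon$, where the small constant $c_0$ is fixed in Step 2, and we prove that
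\begin{equation}\label{eq:median}
X\lesssim\varepsilon^{-9}/\sqrt J\quad\text{with probability at least }\tfrac12 .
\end{equation}
By monotone convergence we may assume $\sup_hR_h<1$. The likelihood ratios below are then uniformly bounded, which justifies differentiation under the integrals. We often omit the index $h$.

\medskip\noindent\textbf{Step 1: likelihood ratios and dissipation.}
For a function $F$ of $S$, let $F^j$ be its value after $z_j$ is replaced by an independent copy, and let $\E'$ denote expectation over the copy. Put $LF=\sum_j\E'(F^j-F)$. Exchanging $z_j$ and its copy shows that
\begin{equation}\label{eq:ibp}
\E[G\,LF]=-\tfrac12\sum_j\E\big[(G^j-G)(F^j-F)\big].
\end{equation}
For $r=r_h(t)$, let
\[
\Lambda_{h,t}=\Big(\frac rR\Big)^{k}\Big(\frac{1-r}{1-R}\Big)^{n-k}=\prod_{j=1}^n\Big(1+(R-r)\frac{R-\ell_h(z_j)}{R(1-R)}\Big),\qquad\Delta_{h,t}=\frac{|k-nr|}{\sqrt v}.
\]
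Under the density $\Lambda$, the count $k$ has law $\mathrm{Bin}(n,r)$. Hence $\E\Lambda=\E[\Lambda\Delta^2]=1$. Since $R-r$ is proportional to $e^{-t}$, the product formula gives $\partial_t\Lambda=L\Lambda$.

Let $\tau=T/(2\sqrt J)$, $t\in[0,T]$ and $r'=r(t\pm\tau)$. We have
\[
\Lambda_{t\pm\tau}/\Lambda_t=\exp\big((k-nr)(\logit r'-\logit r)-n\,\kl(r\|r')\big).
\]
By \eqref{eq:sizes}, $n|r'-r|\asymp\sqrt v$. So $|\logit r'-\logit r|\asymp v^{-1/2}$ and $n\,\kl(r\|r')\lesssim1$. Choosing the sign to be that of $k-nr$, we obtain an absolute constant $c_1>0$ with
\begin{equation}\label{eq:envelope}
\Lambda_{h,t}\,e^{c_1\Delta_{h,t}}\lesssim\Lambda_{h,t-\tau}+\Lambda_{h,t+\tau}.
\end{equation}
Define
\[
A_t=1+\int(\Lambda_{h,t-\tau}+\Lambda_{h,t+\tau})\,dP,\qquad\En_t=\sum_j\E\,\frac{(A_t^j-A_t)^2}{A_tA_t^j}.
\]
Then $\partial_tA=LA$ and $\E A_t\le1+2\alpha$. By \eqref{eq:ibp}, $\frac d{dt}\E\ln A_t=\frac12\En_t$. Therefore
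\begin{equation}\label{eq:dissipation}
\int_0^T\En_t\,dt\le2\,\E\ln A_T\le4\alpha .
\end{equation}

\medskip\noindent\textbf{Step 2: the event $\Omega=\{\sup_{t\in[0,T]}A_t\le2\}$ has probability at least $\frac34$.}
This is a weak-type estimate with a logarithmic loss. For the Euclidean heat semigroup, \citet{spector} obtained an estimate of this kind by a different method.

Let $F\ge0$ be bounded and let $\mathcal MF=\sup_{s\ge0}e^{sL}F$. We claim that, for $0<a\le b$,
\begin{equation}\label{eq:rota}
\E\,\mathcal MF\le a+\ln(b/a)\,\E F+\E F^2/b .
\end{equation}
We use the martingale method of \citet{rota}. Reveal the examples in a uniformly random order, and let $F_m$ be the conditional expectation of $F$ after $m$ examples. The operator $e^{sL}$ keeps each example with probability $e^{-s}$ and averages over the others. So $e^{sL}F$ is an average of the $F_m$ over $m$ and over the order, and $\E\,\mathcal MF\le\E\max_mF_m$. By Doob's inequality, $\Prob[\max_mF_m>x]\le\min\{1,\E F/x,\E F^2/x^2\}$. Integrating in $x$ proves \eqref{eq:rota}.

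Let $U=1-1/A$. A direct computation gives
\[
\partial_tU-LU=\sigma\triangleq\sum_j\E'\,\frac{(A^j-A)^2}{A^2A^j}\ge0,\qquad\text{and}\qquad\E\sigma_t\le\En_t .
\]
We next bound $\E\sigma^2$. For one hypothesis, separating the $k$ errors from the $n-k$ other examples gives
\[
\sum_j\E'\,\frac{(\Lambda^j-\Lambda)^2}{\Lambda^j+\Lambda}=\Lambda\,\frac{(a_+-a_-)^2}{a_++a_-}\Big(\frac kr+\frac{n-k}{1-r}\Big)\le na_+\omega^2\Lambda\Big(2+\frac{|k-nr|}v\Big)\lesssim d\,\Lambda(1+\Delta).
\]
Let $\int^\pm$ denote integration over $P$ and summation over the two times $t\pm\tau$. By Cauchy--Schwarz, $(A^j-A)^2\le(A^j+A)\int^\pm\frac{(\Lambda^j-\Lambda)^2}{\Lambda^j+\Lambda}$. Also $A^j+A\le2AA^j$. Hence $\sigma\lesssim\frac dA\int^\pm\Lambda(1+\Delta)$, and a second application of Cauchy--Schwarz gives
\[
\E\sigma^2\lesssim d^2\,\E\int^\pm\Lambda(1+\Delta)^2\lesssim d^2\alpha .
\]
By Duhamel's formula, $U_t=e^{tL}U_0+\int_0^te^{(t-s)L}\sigma_s\,ds$, so $\sup_tU_t\le\mathcal MU_0+\int_0^T\mathcal M\sigma_s\,ds$. We have $\E U_0^2\le\E U_0\le2\alpha$. Apply \eqref{eq:rota} to $U_0$ with $(a,b)=(\alpha,1)$, and to $\sigma_s$ with $(a,b)=(\alpha/T,J^2/T)$. With \eqref{eq:dissipation} and $dT=J$, this yields
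\[
\Prob[\Omega^c]\le2\,\E\sup_tU_t\lesssim\alpha\ln(J/\alpha)=c_0+\alpha\ln(1/\alpha).
\]
We fix $c_0$ small enough that $\Prob[\Omega^c]\le\frac14$.

\medskip\noindent\textbf{Step 3: a weighted resolvent inequality.}
Fix $t$ and write $A=A_t$. Let $p=1+\varepsilon$ and $\zeta=s(1+\ii\varepsilon/2)$ with $s>0$. We claim that every complex function $F$ with $|F|\le A$ satisfies
\begin{equation}\label{eq:resolvent}
\E\,\frac{|F|^p}{A^p}\le\E\,\frac{|F-\zeta LF|^p}{A^p}+O\Big(\frac s\varepsilon\,\En_t\Big).
\end{equation}
We begin with a two-point inequality of the type used by \citet{liskevich}. For $w\in\mathbb C$, let $w^*=\bar w|w|^{p-2}$, with $0^*=0$. This is the conjugate of the gradient of $|w|^p/p$, whose Hessian has eigenvalues $\varepsilon|w|^{p-2}$ and $|w|^{p-2}$. Let $w\ne w'$, and let $H$ be $|w'-w|^2$ times the average of $|\cdot|^{p-2}$ on the segment $[w,w']$. It is finite because $p>1$. The number $(w'^*-w^*)(w'-w)$ has real part at least $\varepsilon H$ and modulus at most $H$. Hence
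\begin{equation}\label{eq:twopoint}
\mathrm{Re}\big[(1+\ii\varepsilon/2)(w'^*-w^*)(w'-w)\big]\ge\tfrac\varepsilon2\,|w'-w|^2\max\{|w|,|w'|\}^{p-2}.
\end{equation}

By convexity, $|F|^p\le|F-\zeta LF|^p+p\,\mathrm{Re}[\zeta F^*LF]$. Multiply by $\phi=A^{-p}$, take expectations and use \eqref{eq:ibp}. It remains to show that, pointwise,
\[
\Gamma\triangleq-\mathrm{Re}\big[(1+\ii\varepsilon/2)\big(\phi^j(F^j)^*-\phi F^*\big)(F^j-F)\big]\lesssim\frac1\varepsilon\,\frac{(A^j-A)^2}{AA^j}.
\]
By symmetry we may assume $A\le A^j$, and we may also assume $F\neq F^j$. If $A^j\ge2A$, then
\[
\Gamma\le2\Big(\frac1A+\frac1{A^j}\Big)(A+A^j)\lesssim\frac{(A^j-A)^2}{AA^j}.
\]
If $A^j<2A$, put $\chi=|F^j-F|$ and $M=\max\{|F|,|F^j|\}\le A^j$. Write $\phi^j(F^j)^*-\phi F^*=\phi^j((F^j)^*-F^*)-(\phi-\phi^j)F^*$. Using \eqref{eq:twopoint} and maximizing over $\chi$, we get
\[
\Gamma\le-\frac\varepsilon2\phi^jM^{p-2}\chi^2+2(\phi-\phi^j)M^{p-1}\chi\le\frac{2(\phi-\phi^j)^2M^p}{\varepsilon\phi^j}\le\frac2\varepsilon\Big(\Big(\frac{A^j}A\Big)^p-1\Big)^2\lesssim\frac1\varepsilon\,\frac{(A^j-A)^2}{AA^j}.
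\]
This proves \eqref{eq:resolvent}.

\medskip\noindent\textbf{Step 4: the Fourier transform is small.}
Define
\[
F_{t,\vartheta}=\int\Lambda_{h,t}\,e^{\ii\vartheta Jy_h/T}\,dP,\qquad\vartheta_0=\varepsilon^{-7}/\sqrt J,\qquad\vartheta_1=\varepsilon^2 .
\]
For $J_0$ large, $\vartheta_0<\vartheta_1$. We claim that, for $t\in[0,T]$ and $\vartheta\in[\vartheta_0,\vartheta_1]$,
\begin{equation}\label{eq:fourier}
\E\,\frac{|F_{t,\vartheta}|}{A_t}\lesssim\frac{\varepsilon^{-4}\,\En_t}{\vartheta d}+J^{-2}.
\end{equation}

Fix $h$. For $\theta\in\mathbb C$, let $\Psi_\theta=\Lambda_{h,t}\,e^{\ii\theta(k-nr)}$. This is a constant multiple of $\prod_jf(z_j)$, where $f=e^{\ii\theta}r/R$ on errors and $f=(1-r)/(1-R)$ elsewhere. Thus $L\Psi_\theta=\Psi_\theta\sum_j(\E f/f(z_j)-1)$, where
\[
\E f=1-r+re^{\ii\theta},\qquad\sum_j\frac1{f(z_j)}=n\big(1-R+Re^{-\ii\theta}\big)+(k-nr)\,\frac{a_+e^{-\ii\theta}-a_-}{r(1-r)}.
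\]
Since $(k-nr)\Psi_\theta=-\ii\,\partial_\theta\Psi_\theta$, we obtain the exact identity $L\Psi_\theta=-\mu(\theta)\Psi_\theta-\ii\,\eta(\theta)\,\partial_\theta\Psi_\theta$, with
\[
\mu(\theta)=n(a_++a_-)(1-\cos\theta)+\ii\,n(R-r)\sin\theta,\qquad\eta(\theta)=(1-r+re^{\ii\theta})\,\frac{a_+e^{-\ii\theta}-a_-}{r(1-r)}.
\]
Take $s=\varepsilon^2/(\vartheta d)$ in the definition of $\zeta$. This choice does not depend on $h$. The operator $\mathcal A=1+\zeta\mu+\ii\zeta\eta\,\partial_\theta$ acts on $\theta$ and has deterministic coefficients, so it commutes with $L$. Therefore $(1-\zeta L)^l\Psi=\mathcal A^l\Psi$ for all $l\ge0$.

Up to a deterministic factor of modulus one, the integrand of $F_{t,\vartheta}$ is $\Psi_{\theta_h}$, where
\[
\theta_h=\frac{\vartheta d}{n(R-r_0)}\asymp\vartheta\omega .
\]
Consider the disc with center $\theta_h$ and radius $\varrho=c_1/\sqrt v\asymp\omega/\sqrt J$. On this disc $|\Psi_\theta|\le\Lambda e^{c_1\Delta}$ and $\theta=\theta_h(1+O(\varepsilon^7))$. The first term of $\mu$ is $O(\vartheta^2d)$, whereas $n(R-r)\theta_h\asymp\vartheta d$. Since $\vartheta\le\varepsilon^2$, it follows that $\mu=\ii\,n(R-r)\theta_h\,(1+O(\varepsilon^2))$. With $\nu=s\,n(R-r)\theta_h\asymp\varepsilon^2$, we get
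\[
|1+\zeta\mu|\le|1-\nu\varepsilon/2+\ii\nu|+O(\varepsilon^4)\le1-\nu\varepsilon/2+O(\varepsilon^4).
\]
On the disc we also have $|\eta|\lesssim n(R-r)/v$. So, with $l_*=\lceil\varepsilon^{-5}\rceil$, \eqref{eq:sizes} gives
\[
|\zeta\eta|\,\frac{l_*}\varrho\lesssim\frac{\varepsilon^2}{\vartheta d}\cdot\frac d{\sqrt J}\cdot\varepsilon^{-5}\le\varepsilon^4 .
\]
Apply $\mathcal A$ repeatedly, shrinking the radius by $\varrho/l_*$ each time and bounding $\partial_\theta$ by Cauchy's estimate. By the last two displays, each application multiplies the supremum by at most $1-c_2\varepsilon^3$, for an absolute $c_2>0$. Now integrate over $h$ and use \eqref{eq:envelope}. The functions $F^{(l)}=(1-\zeta L)^lF_{t,\vartheta}$ satisfy, pointwise and for an absolute constant $C_1$,
\[
|F^{(l)}|\le C_1(1-c_2\varepsilon^3)^lA_t,\qquad0\le l\le l_* .
\]
In particular, $|F^{(l_*)}|/A_t\le C_1e^{-c_2\ln^2J}\le J^{-2}$. Summing \eqref{eq:resolvent} for the functions $F^{(l)}/C_1$, $0\le l<l_*$, gives
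\[
\E\,\frac{|F_{t,\vartheta}|^p}{A_t^p}\lesssim J^{-2}+\frac{l_*s}\varepsilon\,\En_t\lesssim J^{-2}+\frac{\varepsilon^{-4}\,\En_t}{\vartheta d}.
\]
Since $J^{\varepsilon}=e$, every $x\ge0$ satisfies $x\le J^{-2}+e^2x^p$. This proves \eqref{eq:fourier}.

\medskip\noindent\textbf{Step 5: from Fourier transforms to windows.}
Fix $y=1-e^{-t_*}\in I_T$. The set of $t\in[0,T]$ with $|t-t_*|\le\tau$ has length at least $\tau$. For such $t$, and for $h$ with $|y_h-y|\le T/J$, \eqref{eq:sizes} gives $|k_h-nr_h(t)|\lesssim\sqrt v$. Hence
\[
\Lambda_{h,t}=\exp\big(K_h-n\,\kl(k_h/n\,\|\,r_h(t))\big)\gtrsim e^{K_h}.
\]
The Fej\'er kernel $x\mapsto\vartheta_1^{-1}\int_{-\vartheta_1}^{\vartheta_1}(1-|\vartheta|/\vartheta_1)e^{\ii\vartheta x}d\vartheta$ is nonnegative, and it is at least $\frac12$ on $[-1,1]$. Evaluating it at $J(y_h-y)/T$ gives
\[
\int e^{K_h}\,\I\big[|y_h-y|\le T/J\big]dP\lesssim\varepsilon^{-2}\int_0^{\vartheta_1}|F_{t,\vartheta}|\,d\vartheta .
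\]
On $\Omega$ we have $|F_{t,\vartheta}|\lesssim A_t\le2$, by \eqref{eq:envelope}. Averaging over $t$ and taking the supremum over $y$, we find that on $\Omega$
\[
X\lesssim\varepsilon^{-2}(\vartheta_0+G),\qquad G\triangleq\frac1\tau\int_0^T\!\!\int_{\vartheta_0}^{\vartheta_1}\frac{|F_{t,\vartheta}|}{A_t}\,d\vartheta\,dt .
\]
By \eqref{eq:fourier}, \eqref{eq:dissipation} and $\ln(\vartheta_1/\vartheta_0)\le1/\varepsilon$,
\[
\E G\lesssim\frac{\sqrt J}T\Big(\frac{\varepsilon^{-5}\alpha}d+\frac T{J^2}\Big)\lesssim\frac{\varepsilon^{-5}}{\sqrt J}.
\]
Markov's inequality and Step 2 now give \eqref{eq:median}.

\medskip\noindent\textbf{Step 6: from the median to the tail.}
The statistic $X$ is homogeneous in $P$. So \eqref{eq:median} provides $x_0\asymp\varepsilon^{-10}/\sqrt J$ such that $\Prob[X>x_0]\le\frac12$ in \emph{every} instance of the proposition with $|P|=1$. We amplify this with independent copies, in the spirit of \citet{stein}. Let each example be an $N$-tuple drawn from $\D^N$, let $(h,a)$ apply $h$ to the $a$-th component, and use the prior $P\otimes\mathrm{Unif}\{1,\dots,N\}$. The statistic of this instance is at least $\frac1N\max_aX_a$, where the $X_a$ are independent copies of $X$. Hence $(1-\Prob[X>Nx_0])^N\ge\frac12$, and so $\Prob[X>Nx_0]\le1/N$. Taking $N=\lfloor x/x_0\rfloor$ gives $\Prob[X>x]\le2x_0/x$ for $x\ge x_0$. This bound is trivial for $x<x_0$.
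\end{proof}

\subsection{Level Sets Are Unions of Few Windows}

The condition $K_h\in[m,m+1)$ selects a window whose position depends on $R_h$. We group the pieces so that the windows agree within each group.

\begin{lemma}\label{lem:labels}
Let $J\ge J_0$. The pieces of scale $J$ can be measurably given labels from a countable set, with the label determining the length $T$, so that the following holds for every integer $m\ge0$. Consider all pairs made of a piece of scale $J$ and an integer $k$ such that the piece contains $k/n$ and $n\,\kl(k/n\|R)\in[m,m+1)$. Then:
\begin{enumerate}
\item[(a)] among the pairs with a given label, the coordinates $y$ of $k/n$ differ by $O(T/J)$;
\item[(b)] only $O(J^6)$ labels occur among the pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
For a piece, let $B$ be the power of two with $B\le1+\beta<2B$ at $r=r_0$. For $y\in I_T$, let $\psi(y)=n\,\kl(r_0+y(R-r_0)\|R)$. Since $\beta/\omega\asymp1+\beta$, \eqref{eq:sizes} gives
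\[
-\psi'(y)=n(R-r_0)\beta\asymp\frac{JB}T,\qquad\psi''(y)=\frac{\psi''(0)}{(1+e_1y)(1-e_2y)},\qquad\psi''(0)=\frac{n(R-r_0)^2}{r_0(1-r_0)}\asymp\frac J{T^2}.
\]
Here $e_1=\frac{R-r_0}{r_0}\lesssim\frac1T$ and $e_2=\frac{R-r_0}{1-r_0}\le1$, so that $1-e_2y\ge1/e$. We define the label to be
\[
\Big(T,\ B,\ \lfloor\psi(0)/B\rfloor,\ \lfloor T\psi'(0)/B\rfloor,\ \lfloor T^2\psi''(0)\rfloor,\ \lfloor JTe_1\rfloor,\ \lfloor Je_2\rfloor\Big).
\]

(a) Let $\psi$ and $\tilde\psi$ come from pieces with the same label. The formula for $\psi''$ gives $|\psi''-\tilde\psi''|\lesssim T^{-2}$ on $I_T\subseteq[0,T]$. By Taylor's formula, $|\psi-\tilde\psi|\lesssim B$ on $I_T$. If $\psi(y)$ and $\tilde\psi(\tilde y)$ both lie in $[m,m+1)$, then $|\psi(y)-\psi(\tilde y)|\lesssim B$, and so $|y-\tilde y|\lesssim T/J$.

(b) We have $m\le\psi(0)\le m+O(JB)$. So, given $(T,B)$, each of the other five entries takes $O(J)$ values. It remains to show that $(T,B)$ takes $O(J)$ values. Recall that $T$ and $B$ are powers of two with $T\asymp r/R$ and $B\asymp1+\beta$, where we now take $r=k/n$.

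If $\omega\le\frac12$, then $r/R\ge a_-/a_+\ge\frac12$ and $\beta\le\ln2$, which leaves $O(1)$ values. If $\omega>\frac12$, then $v\lesssim J$, so $k$ takes $O(J)$ values. Fix one of them. The derivative of $n\,\kl(r\|R)$ with respect to $\logit R$ is $n(R-r)$. On the interval of risks $R$ for which $\omega>\frac12$, it is at least $v\omega\ge\frac14$, because $0<k<n$. Thus the admissible values of $\logit R$ differ by at most $4$. This determines $r/R$ and $1+\beta$ up to bounded factors, and leaves $O(1)$ values of $(T,B)$ for each $k$.
\end{proof}

\subsection{Summation over Labels and Scales}

For a power of two $J\ge J_0$, let $H_J$ be the random set of hypotheses $h$ such that $k_h/n$ is contained in a piece with risk $R_h$ and scale $J$. Put
\[
Y_J=\sup_{m\ge0}\int_{H_J}e^{K_h}\,\I[m\le K_h<m+1]\,dP ,
\]
where $m$ ranges over the integers.

For each label $\mathfrak b$, apply Proposition~\ref{prop:window} to the pairs made of a hypothesis $h$ and a piece with risk $R_h$ and label $\mathfrak b$. We equip these pairs with the product $P_{\mathfrak b}$ of $P$ and counting measure. The resulting statistic $X_{\mathfrak b}$ satisfies $\Prob[X_{\mathfrak b}>x]\le w_{\mathfrak b}/x$, with $w_{\mathfrak b}\lesssim|P_{\mathfrak b}|J^{-1/2}\ln^{10}J$. By Lemma~\ref{lem:pieces}(a), $\sum_{\mathfrak b}|P_{\mathfrak b}|\lesssim1$. By Lemma~\ref{lem:labels}, $Y_J\lesssim\Sigma$, where $\Sigma$ is the supremum of the sums of at most $N=O(J^6)$ distinct $X_{\mathfrak b}$.

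We use the truncation of \citet{steinweiss}. The terms with $X_{\mathfrak b}\le x/N$ contribute at most $x$ to any such sum. So, if $\Sigma>2x$, then either some $X_{\mathfrak b}$ exceeds $x$, or $\sum_{\mathfrak b}X_{\mathfrak b}\I[x/N<X_{\mathfrak b}\le x]>x$. The $\mathfrak b$-th term of this series has mean at most $w_{\mathfrak b}(1+\ln N)$. Therefore $\Prob[\Sigma>2x]\le(2+\ln N)\sum_{\mathfrak b}w_{\mathfrak b}/x$, and
\begin{equation}\label{eq:scale}
\Prob[Y_J>x]\lesssim\frac{\ln^{11}J}{x\sqrt J}.
\end{equation}

Let $q_J=\sqrt J/\ln^{14}J$. By Lemma~\ref{lem:pieces}(b), $K_S^\sharp(h)\le K_h+\ln q_J+O(1)$ on $H_J$. Hence, for every $u\in\mathbb R$,
\[
e^uP\big(h\in H_J:K^\sharp_S(h)\ge u\big)\le e^u\sum_{m\ge u-\ln q_J-O(1)}e^{-m}\,Y_J\lesssim q_JY_J .
\]
Let $H_0$ be the set of the remaining hypotheses with $k_h<nR_h$. They satisfy $k_h=0$ or $\mathsf J(k_h/n,R_h)\lesssim J_0$. By Lemma~\ref{lem:pieces}(b), $K_S^\sharp(h)\le K_h+O(1)$ on $H_0$. By Lemma~\ref{lem:pieces}(c), $Y_0=\int_{H_0}e^{K_h}dP$ has mean $O(1)$. Altogether,
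\[
\sup_{u\in\mathbb R}e^uP\big(k_h<nR_h,\ K_S^\sharp(h)\ge u\big)\lesssim Y_0+\sum_{j:\,2^j\ge J_0}q_{2^j}Y_{2^j}.
\]
By \eqref{eq:scale}, $\Prob[q_{2^j}Y_{2^j}>x]\lesssim j^{-3}/x$. Since $\sum_{j\ge1}j^{-3/2}<3$, a union bound gives
\[
\Prob\Big[\sum_jq_{2^j}Y_{2^j}>x\Big]\le\sum_j\Prob\Big[q_{2^j}Y_{2^j}>\frac{x}{3j^{3/2}}\Big]\lesssim\frac1x\sum_jj^{-3/2}\lesssim\frac1x .
\]
Together with Markov's inequality for $Y_0$, this proves part (ii) of Theorem~\ref{thm:max}, and hence part (i). \qed

\end{document}
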